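# Individual Attribution without a Known Causal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional counterfactual causal effect (CCCE) attributes an individual's outcome to a set of causes. For binary variables it is identified under no confounding and monotonicity, provided that the causal order is given. We remove the need for a given order. We keep those two assumptions, take the observed distribution to be strictly positive, and do not assume faithfulness. We give a criterion on the observed distribution under which CCCE is identified for every individual record. For every causal graph and almost every choice of strictly increasing probability tables, the criterion is also necessary. A graphical version, decidable in polynomial time, characterizes when identification holds for all such tables. The proof rests on an exact description of the causal orders that a graph leaves possible. When the evidence is at most the outcome, we also obtain the sharp upper bound on the effect of $k$ causes from at most $k!$ greedily constructed orders.

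## 1 INTRODUCTION

A shop sees that a customer bought a tablet, some books and a lamp, and asks which purchases led to the lamp. A physician sees several chronic conditions and a stroke, and asks which conditions were responsible. In both cases the candidate causes may affect one another, and the records often do not show which came first.

Lu et al. [2023] identified the posterior effect of one cause given an individual's record. Zhao et al. [2023] introduced CCCE, which treats a set of causes jointly. Both assume no confounding, monotonicity and a known causal order, and Zhao et al. leave the removal of the last assumption as an open direction. The order matters: a variable placed before the causes keeps its recorded value in the counterfactual world, while a variable placed after them may change.

The usual remedy is to assume faithfulness and to work with a Markov equivalence class. We ask instead what the attribution assumptions themselves determine. They leave a different set of models. Monotonicity can exclude members of the equivalence class, and it can admit graphs outside that class.

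For binary variables with a strictly positive distribution, under no confounding and monotonicity, we prove the following. Partial knowledge of the order, in the form of tiers, is allowed but not required.

1. **Identification (Theorem 3).** An *anchoring criterion* on the observed distribution implies that CCCE is identified for all records. For every graph, the criterion is also necessary at almost all strictly increasing tables. Whether identification holds at all such tables is decidable from the graph in polynomial time.
2. **Possible orders (Theorem 2).** For every graph, an edge-reversal rule generates exactly the orders that are compatible with some choice of strictly increasing tables. Unfaithful tables are included.
3. **Bounds (Theorem 1).** When the evidence is at most the outcome, the sharp upper bound for $k$ causes is attained among at most $k!$ greedy orders. In contrast, with three tiers and no evidence, the sharp lower bound is NP-hard to compute for a single cause (Proposition 1).

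Section 2 fixes notation and reviews earlier work. Section 3 defines the criterion, Section 4 states the results, and Section 5 gives examples. Section 6 concludes. Complete proofs follow the references.

## 2 PRELIMINARY

### 2.1 NOTATION

Let $X=(X_v)_{v\in V}$ consist of $p$ binary variables with a strictly positive distribution $P$. The outcome is $Y=X_y$, and $S\subseteq V\setminus\{y\}$ is a nonempty set of causes. A *record* is a value $x$ of $X$. We write $Y_{S=t}$ for the potential outcome when every variable in $S$ is set to $t\in\{0,1\}$, and
$$q_{v|A}(x)=P(X_v=1\mid X_A=x_A).$$
A function on a Boolean cube is *strictly increasing* if raising any one coordinate, at any point, strictly raises its value.

Background knowledge is an ordered partition of $V$ into *tiers*. A single tier means that nothing is known. An *order* is always a linear order of $V$ that respects the tiers. The predecessors of $v$ in an order $\pi$ form the set $\mathrm{pre}_\pi(v)$, and $q_v^\pi=q_{v|\mathrm{pre}_\pi(v)}$.

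A *graph* is a directed acyclic graph on $V$ for which some such order is topological. If $P$ factorizes over a graph $G$, the *table* of $v$ is $q_{v|\mathrm{pa}(v)}$. Let $\Theta(G)$ be the set of positive distributions that factorize over $G$ with strictly increasing tables. It includes logistic and leaky noisy-OR networks with positive weights. Through the table entries, we regard $\Theta(G)$ as an open subset of Euclidean space.

### 2.2 RELATED METHODS

For evidence $X_W=x_W$, Zhao et al. [2023] define
$$\mathrm{CCCE}(S\Rightarrow Y\mid x_W)=E(Y_{S=1}-Y_{S=0}\mid X_W=x_W).$$
Under monotonicity, its single-cause cases include the probabilities of necessity (PN), of sufficiency (PS), and of both (PNS) [Tian and Pearl, 2000]. Their setting with unordered causes has two tiers, the causes and then $Y$. Their post-outcome variables can be left out, because evidence on these only reweights the records (their Theorem 3).

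With a known graph, Maiti et al. [2025] identify further counterfactuals under monotonicity, and Zhou and Sun [2026] give sharp attribution bounds for complete records. With a known equivalence class, Maathuis et al. [2009] compute the possible total effects in linear models. Park and Lee [2026] give a complete counterfactual identification algorithm for an equivalence class, without monotonicity.

The closest work on orders is Lodhia et al. [2023], on Gaussian models with nonnegative coefficients. They recover a compatible order and show that such orders can lie outside the equivalence class. They also give a class of graphs whose only compatible orders are topological. Our Lemmas 2 and 3 are binary counterparts of their recovery result, and serve here as tools. Theorem 2 describes the possible orders for every graph in the binary setting.

Several other ideas are borrowed. Lemma 2 is a two-variable form of the comparison of Holley [1974], and the structure in Lemma 3 is a convex geometry [Edelman and Jamison, 1985]. We use arc reversal [Shachter, 1986], in a form that relaxes the covered-edge condition of Chickering [1995]. We also use explaining away [Wellman and Henrion, 1993] and monotone comparisons like those of VanderWeele and Robins [2010].

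## 3 DEFINITION OF THE ANCHORING CRITERION

**Definition 1.** An order $\pi$ is *compatible* with $P$ if every $q_v^\pi$ is nondecreasing. The set of compatible orders is $\Pi(P)$.

Suppose that $\Pi(P)\neq\varnothing$. For each $v$, define
$$A_v=\bigcap_{\pi\in\Pi(P)}\mathrm{pre}_\pi(v),\qquad R_v=\{u\notin A_v\cup\{v\}: X_u\not\perp X_v\mid X_{A_v}\}.$$
Let $T_v\subseteq A_v$ be the set of coordinates on which $q_{v|A_v}$ depends. The variables in $A_v$ certainly precede $v$. The variables in $R_v$ turn out to be those that $v$ may affect.

**Definition 2 (Anchoring criterion).** A variable $v$ is *anchored* if $v\in A_u$ for every $u\in R_v$. Put $R=(\bigcup_{s\in S}R_s)\setminus S$. Let $D$ be the smallest set such that
$$\{y\}\cap R\subseteq D,\qquad T_v\cap R\subseteq D\ \text{ for all } v\in D.$$
The *anchoring criterion* holds for $(S,y)$ if every variable in $D$ is anchored.

In words, we trace back from the outcome through the variables that $S$ may affect. Each variable that we meet must certainly precede everything that it may affect. The criterion refers only to $P$ and the tiers.

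## 4 IDENTIFIABILITY WITHOUT A CAUSAL ORDER

### 4.1 ASSUMPTIONS

**Assumption 1 (No confounding).** For some unknown order $\pi$, we have $X_v=f_v(X_{\mathrm{pre}_\pi(v)},\epsilon_v)$ with mutually independent noises $\epsilon_v$.

**Assumption 2 (Monotonicity).** Every $f_v(\cdot,\epsilon_v)$ is nondecreasing.

We call a model satisfying both assumptions *monotone*. If it generates $P$, its order is compatible with $P$. Conversely, each compatible order gives a monotone model for $P$, namely the *threshold model* $f_v=\mathbf 1\{\epsilon_v\le q_v^\pi\}$ with uniform noises. We assume $\Pi(P)\ne\varnothing$ from now on.

The known-order result can be written as a recursion.

**Lemma 1** (Lu et al., 2023; Zhao et al., 2023). *In a monotone model with order $\pi$, let $X^*=X_{S=0}$. Given $X=x$, we have $X^*_S=0$ and $X^*\le x$. For $v\notin S$,*
$$P\big(X_v^*=1\mid X=x,\ X^*_{\mathrm{pre}_\pi(v)}=x^*\big)=x_v\,\frac{q_v^\pi(x^*)}{q_v^\pi(x)}.\tag{1}$$
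*Interchanging the values $0$ and $1$ gives the recursion for $X_{S=1}$.*

Thus the CCCE given a record $x$ depends only on $P$ and $\pi$. We denote it by $\theta_\pi(x)$. If $x_y=1$, it equals $P(X_y^*=0\mid X=x)$.

**Definition 3.** CCCE is *identified at $P$* if, for every record $x$, the value $\theta_\pi(x)$ is the same for all $\pi\in\Pi(P)$.

Partial evidence averages over records. Identification therefore means that all monotone models for $P$ agree on $\mathrm{CCCE}(S\Rightarrow Y\mid x_W)$ for all evidence.

### 4.2 THE ORDERS COMPATIBLE WITH A DISTRIBUTION

Call $j\in C$ *terminal in $C$* if $j$ lies in the latest tier meeting $C$ and $q_{j|C\setminus\{j\}}$ is nondecreasing. An order is compatible exactly when each nonempty initial segment ends in a terminal element. Call a set *closed* if it is an initial segment of a compatible order.

**Lemma 2.** *If $j\ne c$ are both terminal in $C$, then $j$ is terminal in $C\setminus\{c\}$.*

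The *sorting walk* from $\pi$ to $\pi'$ is the following sequence of adjacent swaps. Move the last element of $\pi'$ to the last position, then move its second-last element to the second-last position, and continue in this way. The sorting walk from $\pi$ to any intermediate order is an initial part of this walk.

**Lemma 3.**

*(a) Let $C$ be an initial segment of $\pi\in\Pi(P)$, and let $j$ be terminal in $C$. Moving $j$ to the end of $C$ by adjacent swaps passes only through compatible orders.*

*(b) The sorting walk between two compatible orders stays in $\Pi(P)$.*

*(c) For each $v$, some compatible order has $\mathrm{pre}_\pi(v)=A_v$. If we start from $V$ and delete terminal elements other than $v$, one at a time for as long as possible, we always end at $A_v\cup\{v\}$.*

The anchoring criterion can therefore be evaluated with $O(p^3)$ monotonicity checks and $O(p^2)$ conditional independence checks.

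Greedy deletion also gives sharp bounds. For an ordering $\rho$ of $S$, build an order $\pi_\rho$ from back to front as follows. Delete a terminal element outside $S$ whenever there is one, breaking ties by a fixed rule. Otherwise delete the $\rho$-last remaining element of $S$, and discard $\rho$ if that element is not terminal. Write $\mu_\pi^t$ for $E(Y_{S=t})$ under $\pi$.

**Theorem 1.** *Let $\pi\in\Pi(P)$, and let $\rho$ be its restriction to $S$. Then $\rho$ is not discarded, and*
$$\mu^0_{\pi_\rho}\le\mu^0_\pi,\qquad \mu^1_{\pi_\rho}\ge\mu^1_\pi .$$
*Hence the sharp upper bound on CCCE, with no evidence or with evidence $Y=1$ or $Y=0$, is attained among the at most $|S|!$ orders $\pi_\rho$.*

*For $S=\{s\}$, put $m_t=E[P(Y=1\mid X_{A_s},X_s=t)]$. The following bounds hold and are attained simultaneously:*
$$\mathrm{PNS}\le m_1-m_0,\qquad \mathrm{PN}\le\frac{P(Y=1)-m_0}{P(X_s=1,Y=1)},\qquad \mathrm{PS}\le\frac{m_1-P(Y=1)}{P(X_s=0,Y=0)}.$$

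**Proposition 1.** *Given three tiers and a distribution in some $\Theta(G)$ whose tables are specified by explicit formulas, it is NP-hard to compute the minimum of PNS over compatible orders.*

### 4.3 THE ORDERS COMPATIBLE WITH A GRAPH

In a graph, say that $j$ *dominates* $c$ if
$$j\in\mathrm{pa}(c)\subseteq\mathrm{pa}(j)\cup\{j\}.$$
Fix a topological order $\pi_0$ of $G$. We carry a graph along a sorting walk from $\pi_0$, starting with $G$. A swap of $j$ with its immediate successor $c$ is *legal* in two cases.

- If $j\notin\mathrm{pa}(c)$, the graph is unchanged.
- If $j$ dominates $c$, we perform a *reversal*. With $F$ the old parent set of $j$, the new parent sets are $\mathrm{pa}(c)=F$ and $\mathrm{pa}(j)=F\cup\{c\}$.

Let $\Pi(G)$ be the set of orders whose sorting walk from $\pi_0$ consists of legal swaps. For $\pi\in\Pi(G)$, let $G^\pi$ be the final graph. At a reversal, the joint law of $(X_j,X_c)$ given the earlier variables depends only on $X_F$. Every distribution that factorizes over $G$ therefore factorizes over $G^\pi$.

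**Theorem 2.** *For every graph $G$:*

*(a) $\Pi(P)\subseteq\Pi(G)$ for all $P\in\Theta(G)$.*

*(b) There is a nonempty open set $\Theta^*\subseteq\Theta(G)$ whose members lie in $\Theta(G^\pi)$ for all $\pi\in\Pi(G)$. In particular, $\Pi(P)=\Pi(G)$ on $\Theta^*$.*

So $\Pi(G)=\bigcup_{P\in\Theta(G)}\Pi(P)$, and this set does not depend on $\pi_0$. The difficulty in (a) is that exact cancellations can erase dependences after a reversal. The proof shows that the dependences needed to block an illegal swap always survive.

**Corollary 1.** *The compatible orders are exactly the topological orders of $G$, for every $P\in\Theta(G)$, if and only if no vertex is dominated by a vertex of its own tier.*

### 4.4 A GENERAL IDENTIFIABILITY RESULT

The next lemma gives the causal meaning of Definition 2.

**Lemma 4.**

*(a) If $u\notin R\cup S$, then $(X_u)_{S=0}=(X_u)_{S=1}=X_u$ almost surely in every monotone model for $P$.*

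*(b) A variable $v$ is anchored if and only if $q_v^\pi=q_{v|A_v}$ for all $\pi\in\Pi(P)$.*

The *graphical anchoring criterion* is Definition 2 with the sets computed from $G$. For each $v$, start from $\pi_0$ and run the deletion of Lemma 3(c). Here $j$ counts as terminal if it is in the latest remaining tier and can be moved legally to the end of the remaining segment, and deleting $j$ performs that move. Let $\pi_v$ be the final order. Take $A_v=\mathrm{pre}_{\pi_v}(v)$, and let $T_v$ and $R_v$ be the parents and the proper descendants of $v$ in $G^{\pi_v}$. This takes time polynomial in $p$.

**Theorem 3.** *Let the variables be binary with a strictly positive distribution, and let Assumptions 1 and 2 hold.*

*(a) If the anchoring criterion holds for $(S,y)$, then CCCE is identified at $P$. For a record with $x_y=1$,*
$$\mathrm{CCCE}(S\Rightarrow Y\mid x)=\sum_{x^*}\prod_{v\in D}k_v^{\,x_v^*}(1-k_v)^{1-x_v^*},\qquad k_v=x_v\frac{q_{v|A_v}(x^*)}{q_{v|A_v}(x)}.\tag{2}$$
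*The sum is over $x^*\le x$ with $x^*_S=0$, $x^*_y=0$, and $x^*=x$ outside $D\cup S$. For $x_y=0$, interchange the values $0$ and $1$.*

*(b) For every graph $G$ and Lebesgue-almost every $P\in\Theta(G)$, CCCE is identified at $P$ only if the anchoring criterion holds.*

*(c) CCCE is identified at every $P\in\Theta(G)$ if and only if the graphical anchoring criterion holds. If that criterion fails, identification fails on a nonempty open subset of $\Theta(G)$.*

In (b) and (c), $G$ describes the truth and is not given to the analyst. The competing models may have any graph, and their tables need not be strictly increasing.

## 5 EXAMPLES

**The lamp network.** The simulation of Zhao et al. [2023] has edges $1\to2\leftarrow3$, $3\to4$ and $1\to5$, and $\mathrm{pa}(y)=\{1,2,3\}$. We omit the variable that they list after the outcome. Suppose we know only that $y$ is last. The graphical computation gives
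$$A_1=A_3=A_4=\varnothing,\quad A_2=\{1,3\},\quad R_1=\{2,5,y\},\quad R_2=\{y\},\quad R_3=\{2,4,y\}.$$
So $2$ and $y$ are anchored, while $3$ is not. Every $S\subseteq\{1,2,3\}$ has $D\subseteq\{2,y\}$. Attribution to any such set, including their interacting pair $\{2,3\}$, thus needs no order among the causes, for any strictly increasing tables. For $S=\{4\}$ we have $3\in D$, and the criterion fails.

**Identification without conditional independences.** Take one tier. Let $X_1$ be a fair coin, let $X_2$ have odds $(5/4)^{x_1}$, and let $P(Y=1\mid x_1,x_2)=(1+x_1+x_2)/4$. The graph is complete, so its equivalence class allows all six orders. Given $Y$, however, the odds ratio of $X_1$ and $X_2$ is $(5/4)(3/4)<1$. Neither cause is terminal in $V$, so $y$ is last and the CCCE of $\{1,2\}$ is identified. The same holds for all nearby distributions.

**The null set in Theorem 3(b) is needed.** Take the tiers $\{s\},\{1,2\},\{y\}$, with $S=\{s\}$ and $\mathrm{pa}(y)=\{1,2\}$. For $0<a_0<a_1<1$, let the tables of $1$ and $2$ be $a_{x_s}$ and $(x_1+a_{x_s})/2$. The mediators are exchangeable given $X_s$, so both orders are compatible and neither mediator is anchored.

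Yet for $x_s=1$ and $(x_1,x_2)=(1,0)$ or $(0,1)$, recursion (1) leaves the pair unchanged with probability $a_0/a_1$ in both orders. The transition from $(1,1)$ is then fixed by the common interventional law. The upward recursion is symmetric, so CCCE is identified.

## 6 CONCLUDING REMARKS

The assumptions that identify CCCE for a given order also carry information about that order. The anchoring criterion determines when this information is enough, apart from a null set of strictly increasing tables.

The results concern binary variables, a known direction of monotonicity and no hidden confounding. They are population results, and a single check on an unstructured distribution may involve a table of exponential size. The criterion treats all records together. When it fails, the identified set for a particular record is $\{\theta_\pi(x):\pi\in\Pi(P)\}$. Lemma 3 enumerates these orders without dead ends, but we give no closed form for the extremes of this set.

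## SUPPLEMENTARY MATERIAL: PROOFS

We use two elementary facts.

*Local Markov property.* Suppose that $P$ factorizes over a graph, and that $A\subseteq V\setminus\{v\}$ contains the parents of $v$ and no descendant of $v$. Then $q_{v|A}$ is the table of $v$.

*Coupling.* Generate $Z_v=\mathbf 1\{U_v\le g_v(Z)\}$ and $Z'_v=\mathbf 1\{U_v\le g'_v(Z')\}$ along one order, with shared independent uniforms $U_v$. Suppose that $g_v\le g'_v$ are nondecreasing $[0,1]$-valued functions of the earlier coordinates. Then $Z\le Z'$, by induction. If also $P(Z_u<Z'_u)>0$ and $g_v$ is strictly increasing in coordinate $u$, then $P(Z_v<Z'_v)>0$.

### A. PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Monotonicity gives $X^*\le X$. The event $X=x$ is the intersection of the events $f_v(x,\epsilon_v)=x_v$, so the noises remain independent given it. For $x^*\le x$, the event $f_v(x^*,\epsilon_v)=1$ is contained in the event $f_v(x,\epsilon_v)=1$. Their unconditional probabilities are $q_v^\pi(x^*)$ and $q_v^\pi(x)$, which gives (1). ∎

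*Proof of Lemma 2.* Let $z$ be a value of $X_{C\setminus\{j,c\}}$. Put $h(z)=P(X_j=1\mid z)$ and
$$\phi_t(z)=E\big[q_{j|C\setminus\{j\}}(z,X_c)\mid z,\ X_j=t\big].$$
Since $j$ and $c$ are terminal, $\phi_0$ and $\phi_1$ are nondecreasing. Iterated expectation gives $h=h\phi_1+(1-h)\phi_0$. Hence
$$\frac{h}{1-h}=\frac{\phi_0}{1-\phi_1},$$
so $h$ is nondecreasing. The tier condition is inherited. ∎

*Proof of Lemma 3.* (a) Apply Lemma 2 to the initial segments $C'\subseteq C$ that contain $j$, in decreasing size. It shows that $j$ is terminal in each of them. It also shows that the last element of $C'$, if different from $j$, is terminal in $C'\setminus\{j\}$. These are all the new conditions that the intermediate orders require.

(b) Apply (a) to each move of the walk.

(c) Let $C$ and $C'$ be initial segments of compatible orders $\pi$ and $\pi'$. The sorting walk from $\pi$ to $\pi'$ passes through an order that begins with $C'$, listed as in $\pi$. That order is compatible, which has two consequences. First, $C\cap C'$ is closed. Second, if $C\subsetneq C'$, then $C'$ has a terminal element outside $C$.

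By the first consequence, $A_v\cup\{v\}$ is closed. A compatible order beginning with this set has $\mathrm{pre}_\pi(v)=A_v$. By (a), every set reached by the deletions is closed. It contains $v$, and hence $A_v$. By the second consequence, deletion can stop only at $A_v\cup\{v\}$. ∎

### B. PROOFS OF THEOREM 1 AND PROPOSITION 1

*Proof of Theorem 1.* The law under $X_S=t$ is the product of the conditionals of the variables outside $S$. Consider a swap between compatible orders that moves $u\notin S$ past its successor $c$. Let $z$ be the values of the earlier variables.

If $c\notin S$, the two factors multiply to $P(x_u,x_c\mid z)$ in both orders, and the law is unchanged. If $c\in S$, the only change is that $P(X_u=1\mid z)$ becomes $P(X_u=1\mid z,X_c=t)$. Compatibility of the new order gives
$$P(X_u=1\mid z,X_c=0)\le P(X_u=1\mid z)\le P(X_u=1\mid z,X_c=1).$$
By coupling, the swap does not raise $\mu^0$ and does not lower $\mu^1$.

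Now transform $\pi$ while following the greedy construction. When it deletes $u\notin S$, move $u$ to the end of the remaining segment, using Lemma 3(a). This preserves the relative order of $S$. When no element outside $S$ is terminal, the last element of the remaining segment, which is terminal, must lie in $S$. It is the $\rho$-last remaining element, so $\rho$ is not discarded. We reach $\pi_\rho$ using only the swaps considered above.

Since $Y_{S=0}\le Y\le Y_{S=1}$, the three CCCEs in the statement are
$$\mu^1-\mu^0,\qquad \frac{P(Y=1)-\mu^0}{P(Y=1)},\qquad \frac{\mu^1-P(Y=1)}{P(Y=0)}.$$
For $S=\{s\}$, Lemma 3(c) shows that the greedy order has $\mathrm{pre}(s)=A_s$, so it has $\mu^t=m_t$. Finally, $Y>Y_{s=0}$ forces $X_s=Y=1$, and $Y<Y_{s=1}$ forces $X_s=Y=0$. This gives the expressions for PN and PS. ∎

*Proof of Proposition 1.* Minimum vertex cover is NP-hard on undirected graphs $(U,\mathcal E)$ of maximum degree three [Garey et al., 1976]. Let $n=|U|$, and take the tiers $\mathcal E$, then $U\cup\{s\}$, then $\{y\}$. The variables $X_e$, $e\in\mathcal E$, are independent fair coins, and $X_s$ has odds $(4/3)^{\sum_e x_e}$. With $k_u=\sum_{e\ni u}x_e$, the tables of $u\in U$ and of $y$ are
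$$\frac{1+x_s+k_u}{6}\qquad\text{and}\qquad\frac{1+\sum_u x_u}{n+2}.$$

For every $I\subseteq U$, the set $\mathcal E\cup I\cup\{s\}$ is closed. The odds of $X_s$ given $X_{\mathcal E\cup I}$ equal $(4/3)^{\sum_e x_e}\prod_{u\in I}\ell_u$, where
$$\ell_u=\frac{2+k_u}{1+k_u}\ \text{ if }x_u=1,\qquad \ell_u=\frac{4-k_u}{5-k_u}\ \text{ if }x_u=0.$$
These odds increase in each $x_u$. Raising $x_e$ multiplies them by $4/3$, and by a factor of at least $3/4$ for each endpoint of $e$ in $I$. Each such factor equals $3/4$ at $x_{\mathcal E}=0$, $x_I=1$. So $s$ is terminal in this set exactly when $I$ is an independent set.

By Lemma 3(a), the independent sets are therefore exactly the possible sets of predecessors of $s$ in $U$. For such an order, $\mathrm{PNS}=(n-|I|)/(6(n+2))$. Its minimum determines the size of a minimum vertex cover. ∎

### C. PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2(a).* Let $P\in\Theta(G)$ and $\pi\in\Pi(P)$. The sorting walk from $\pi_0$ to $\pi$ stays in $\Pi(P)$. We show by induction that its swaps are legal. At each stage reached, $P$ factorizes over the current graph with nondecreasing tables.

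A vertex has at most one dominator, which must be its last parent. A *chain* from $v$ to $w$ is a sequence $v=v_0,\dots,v_k=w$, with $k\ge0$, in which $v_{i+1}$ dominates $v_i$. Every parent of a vertex of the chain lies on the chain or in $\mathrm{pa}(w)$. We maintain the following invariant.

> (I) Every $v$ has a chain to some $w$ such that $q_{v|\mathrm{pa}(w)}$ is strictly increasing.

The requirement on $q_{v|\mathrm{pa}(w)}$ is vacuous when $\mathrm{pa}(w)=\varnothing$. Initially (I) holds with $w=v$.

*Step 1: in (I), we can take $w$ to be undominated.* Use induction along the current order. Suppose that the chain for $v$ ends at $w$, and that $\ell$ dominates $w$. By induction, $\ell$ has a chain to an undominated $w'$ such that $q_{\ell|\mathrm{pa}(w')}$ is strictly increasing.

Work in the threshold model of the current order. Then $X_v$ is a function of $X_{\mathrm{pa}(w)}$ and the noises on the first chain. These noises are independent of all variables before $w$, so
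$$q_{v|\mathrm{pa}(w')}=E\big[q_{v|\mathrm{pa}(w)}(X)\mid X_{\mathrm{pa}(w')}\big].$$
Since $\mathrm{pa}(w)\subseteq\mathrm{pa}(\ell)\cup\{\ell\}$, the vector $X_{\mathrm{pa}(w)}$ is a function of $X_{\mathrm{pa}(w')}$ and the noises on the second chain. It is nondecreasing in $X_{\mathrm{pa}(w')}$, which is independent of those noises. Raising any coordinate of $X_{\mathrm{pa}(w')}$ raises $X_\ell$ with positive probability, and $\ell\in\mathrm{pa}(w)$. Thus $q_{v|\mathrm{pa}(w')}$ is strictly increasing, and the two chains join to give a chain from $v$ to $w'$.

*Step 2: the next swap is legal.* Let it exchange $j$ and its successor $c$. If it is illegal, then $j\in\mathrm{pa}(c)$ and there is some $b\in\mathrm{pa}(c)\setminus(\mathrm{pa}(j)\cup\{j\})$. The last parent of $c$ is $j$, so $c$ is undominated. By (I), the table of $c$ is strictly increasing.

Let $z$ denote the values of the predecessors of $j$, and put
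$$r(z)=P(X_c=1\mid z),\qquad g_t(z)=P(X_j=1\mid z,X_c=t).$$
Then $r$ is strictly increasing in $z_b$, and Bayes' rule gives $g_1>g_0$. Both $g_t$ are nondecreasing, because the next order is compatible. Hence
$$P(X_j=1\mid z)=r(z)g_1(z)+(1-r(z))g_0(z)$$
is strictly increasing in $z_b$. This contradicts $b\notin\mathrm{pa}(j)$.

*Step 3: (I) survives a reversal of $j\to c$.* Let $F$ be the old parent set of $j$. Dominations between vertices outside $\{j,c\}$ are unchanged. An outside vertex that was dominated by $j$ or $c$ has all its parents in $F\cup\{j,c\}$. It is now dominated by $j$ if $j$ is one of its parents, and by $c$ otherwise. Also, $c$ now dominates $j$, and $c$ inherits the old dominator of $j$, if there was one.

Consider a chain supplied by Step 1. Its endpoint is not $c$, since $c$ was dominated. If the endpoint is not $j$, the new graph has a chain from the same start to the same endpoint, whose parents are unchanged. If the endpoint is $j$, the new graph has a chain to $c$, whose parent set is now $F$. In both cases the conditioning set in (I) is the same as before. ∎

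*Proof of Theorem 2(b).* The claim consists of finitely many strict inequalities between continuous functions of the tables. It suffices to find one point that satisfies them. We use induction on $p$, the case $p=1$ being trivial.

Let $c$ be the last vertex of $\pi_0$. Choose tables for $G-c$ by induction, and give $c$ the table $\tfrac12+\delta\sum_{u\in\mathrm{pa}(c)}x_u$, with $\delta>0$ small.

Fix $\pi\in\Pi(G)$. Until it is placed, $c$ is last among the unplaced vertices. A vertex that swaps with $c$ is thereby placed and takes part in no further swap. Omitting $c$ thus gives a legal sorting walk for $G-c$. Each $j\neq c$ ends with the strictly increasing table $h$ that it has for $G-c$, unless its last swap reverses $j\to c$.

At such a reversal, let $r_t$ be the current table of $c$ evaluated at $X_j=t$. Inductively along the walk, that table is strictly increasing and lies within $p\delta$ of $1/2$. The new table of $c$ is $hr_1+(1-h)r_0$. It lies in the same range, and it is strictly increasing in all the old parents of $j$, because $h$ is and $r_1>r_0$.

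The new odds of $X_j$ are
$$\frac{h}{1-h}\cdot\frac{r_1}{r_0}\ \text{ if }x_c=1,\qquad \frac{h}{1-h}\cdot\frac{1-r_1}{1-r_0}\ \text{ if }x_c=0.$$
They are strictly increasing in $x_c$. They tend to $h/(1-h)$ as $\delta\to0$, and $h$ does not depend on $\delta$. For small $\delta$ they are therefore strictly increasing in the other parents too. One $\delta$ serves all the finitely many $\pi$. ∎

*Proof of Corollary 1.* If no vertex is dominated within its tier, no first reversal is possible, and Theorem 2(a) applies. If $j$ dominates $c$ within a tier, choose $\pi_0$ with $c$ immediately after $j$. Swapping them is legal. By Theorem 2(b), the resulting non-topological order is compatible with some $P\in\Theta(G)$. ∎

### D. PROOFS OF LEMMA 4 AND THEOREM 3

*Proof of Lemma 4.* (a) Fix $s\in S$, and apply Theorem 1 to the cause $s$ and the outcome $X_u$. Since $u\notin R_s$, we have $m_1=m_0$. By monotonicity, $(X_u)_{s=0}=(X_u)_{s=1}$ almost surely.

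Positivity and monotonicity imply that each $f_v(\cdot,\epsilon_v)$ is identically $0$ with positive probability, and identically $1$ with positive probability. Conditioning on such events for all $v\in S\setminus\{s\}$ reproduces any intervention on these variables, and leaves the law of the other noises unchanged. So the value of $X_u$ under the intervention $X_S=x_S$ does not depend on $x_s$. This holds for each $s\in S$, so the value does not depend on $x_S$ at all. By consistency it equals $X_u$.

(b) Put $N=V\setminus(R_v\cup\{v\})$, and take a monotone model with $\mathrm{pre}(v)=A_v$. By (a) with $S=\{v\}$, we have $X_N=(X_N)_{v=0}$ almost surely. Thus $X_N$ is independent of $\epsilon_v$, and $q_{v|N}=q_{v|A_v}$.

If $v$ is anchored, every compatible $\pi$ has $A_v\subseteq\mathrm{pre}_\pi(v)\subseteq N$, so $q_v^\pi=q_{v|A_v}$. If $v$ is not anchored, some $u\in R_v$ precedes $v$ in a compatible $\pi$. Then $q_v^\pi=q_{v|A_v}$ would imply $X_u\perp X_v\mid X_{A_v}$, which is false. ∎

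*Proof of Theorem 3(a).* Take any compatible order. By Lemma 4(b), recursion (1) uses $q_{v|A_v}$ at every $v\in D$. Each argument in $T_v$ lies in $D$, in $S$, or outside $R\cup S$. In the last case it keeps its recorded value, by Lemma 4(a). The recursion on $D$ is therefore self-contained, and its product form is (2). If $D=\varnothing$, then $y\notin R$ and the effect is zero, in agreement with the empty sum. The case $x_y=0$ is symmetric. ∎

*Proof of Theorem 3(b).* For any order $\pi$, expanding the recursion as a sum of products expresses $\theta_\pi(x)$ as a rational function of the tables of $G$. It is defined whenever all table entries lie in $(0,1)$. The same is true of each $q_v^\pi(x)$.

Consider all differences $\theta_\sigma(x)-\theta_{\sigma'}(x)$ and all one-coordinate increments of the functions $q_v^\pi$. Call $P\in\Theta(G)$ *generic* if each of these finitely many rational functions is either identically zero or nonzero at $P$. The generic points form an open set whose complement is null. By Theorem 2, a generic $P$ lies in $\Theta(G^\pi)$ for every $\pi\in\Pi(P)$. Indeed, the relevant increments are nonnegative at $P$ and are not identically zero.

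Let $P$ be generic, and suppose that CCCE is identified at $P$. Let $M$ consist of the vertices outside $S$ that, in $G$, are descendants of $S$ and have a directed path to $y$ avoiding $S$. Paths of length zero are allowed. Put
$$B=(\{y\}\cup\mathrm{pa}_G(M))\setminus(M\cup S).$$
No vertex of $B$ descends from $S$ in $G$. A *proper path* is a directed path in $G$ from $S$ to $y$ whose vertices after the first all lie in $M$. Every vertex of $M$ lies on one.

Call $\sigma\in\Pi(P)$ *quiet* if no reversal in its sorting walk from $\pi_0$ involves a vertex of $M$. For quiet $\sigma$, each $m\in M$ has the same parents and table in $G^\sigma$ as in $G$. It also has the same descendants. To see this, consider a reversal of $j\to c$ with $m\notin\{j,c\}$. Both before and after it, each of $j$ and $c$ descends from $m$ exactly when $F$ contains $m$ or a descendant of $m$. All other parent sets are unchanged.

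*Step 1: if $\sigma$ is quiet, no $w\in B$ descends from $S$ in $G^\sigma$.* Suppose that one does, and take the record $\mathbf 1$. The kernels in (1) are strictly increasing in the parents in $G^\sigma$. By coupling, $X^*_w=0$ with positive probability.

Compare this recursion with the one in which $X_B^*$ is frozen at $1$. The latter yields $\theta_{\pi_0}(\mathbf 1)$, because the tables on $M$ agree. Either $w=y$, or a directed path leads from $w$ through $M$ to $y$. Coupling along it gives $\theta_\sigma(\mathbf 1)>\theta_{\pi_0}(\mathbf 1)$, contradicting identification.

*Step 2: every compatible order is quiet.* Otherwise, take the first reversal $j\to c$ involving $M$ on the sorting walk to some compatible order. Let $\sigma$ and $\sigma'$ be the orders just before and after it. Both are compatible, and $\sigma$ is quiet.

We exhibit a record $x$ and tables for $G$, with entries in $(0,1)$, at which $\theta_\sigma(x)\ne\theta_{\sigma'}(x)$. Genericity then gives the same non-equality at $P$, a contradiction. In each case we choose a directed tree in $G$. Every non-root vertex of the tree gets a strictly increasing table depending only on its tree parent. All other vertices are fair coins.

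*Case 1: $c\in M$.* Then $j\in\mathrm{pa}_G(c)$. The vertex $c$ has a parent in $S\cup M$. By domination, this parent is $j$ or is a parent of $j$ in $G^\sigma$. In the second case $j$ descends from $S$ in $G^\sigma$, so $j\notin B$ by Step 1. Either way $j\in S\cup M$.

Choose as the tree a proper path containing the edge $j\to c$. The order $\sigma$ lists this path in its natural order, and $\sigma'$ exchanges only $j$ and $c$.

- If $j\in S$, take $x=\mathbf 1$. Under $\sigma$, the intervention reaches $y$ with positive probability. Under $\sigma'$, the conditional of $c$ is constant, so $c$ and its successors on the path stay at $1$. Thus $\theta_\sigma(x)>0=\theta_{\sigma'}(x)$.
- If $j\in M$, take $x_j=0$ and all other coordinates equal to $1$. Under $\sigma$, the value of $j$ cannot fall, so nothing after it changes. Under $\sigma'$, the conditional of $c$ is strictly increasing in the path predecessor of $j$, so the change can reach $y$. Thus $\theta_\sigma(x)=0<\theta_{\sigma'}(x)$.

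*Case 2: $j\in M$ and $c\notin M$.* Since $j$ has kept its descendants, $G$ has a directed path $L'$ from $j$ to $c$. No other vertex of $M$ lies on $L'$, because $\sigma$ would have to place it between the neighbours $j$ and $c$. Let $L$ be a proper path through $j$. Then $L\cap L'=\{j\}$, and we choose the tree $L\cup L'$.

Take $x_c=0$ and all other coordinates equal to $1$, so that $X^*_c=0$. For a vertex $m$ of $L$ after the first, let $a_0^m<a_1^m$ be its two table entries. By the local Markov property,
$$\theta_\sigma(x)=\prod_{m}\Big(1-\frac{a^m_0}{a^m_1}\Big)>0.$$
Under $\sigma'$ only the factor of $j$ changes, because its conditional is now also given $X_c=0$. With $\lambda=P(X_c=0\mid X_j=1)/P(X_c=0\mid X_j=0)\in(0,1)$, Bayes' rule replaces $a_0^j/a_1^j$ by
$$\frac{a^j_0}{a^j_1}\cdot\frac{1-(1-\lambda)a^j_1}{1-(1-\lambda)a^j_0}<\frac{a_0^j}{a_1^j}.$$
Thus $\theta_{\sigma'}(x)>\theta_\sigma(x)$. This completes Step 2.

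*Step 3: the criterion holds.* By Step 2, each $m\in M$ has the same conditional in every compatible order. By Lemmas 3(c) and 4(b), $m$ is anchored and $T_m=\mathrm{pa}_G(m)$.

Suppose that $w\in B\cap R_s$ for some $s\in S$. Take a compatible $\sigma$ with $\mathrm{pre}_\sigma(s)=A_s$. By the local Markov property, $w$ descends from $s$ in $G^\sigma$, contrary to Steps 1 and 2. Hence $B\cap R=\varnothing$. So $M$ satisfies both closure conditions in Definition 2, and $D\subseteq M$. Every variable in $D$ is therefore anchored. ∎

*Proof of Theorem 3(c).* Let $P\in\Theta^*$. Since $\Pi(P)=\Pi(G)$, Lemma 3(a) shows that the graphical deletions are exactly the deletions of terminal elements. Both versions of the criterion thus use the same sets $A_v$. Since $P\in\Theta(G^{\pi_v})$, they use the same sets $T_v$. They also use the same sets $R_v$, by coupling for descendants and by the local Markov property for non-descendants. The two criteria therefore agree throughout $\Theta^*$.

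If the graphical criterion holds, part (a) shows that the rational functions $\theta_\pi(x)$, for $\pi\in\Pi(G)$, coincide on the open set $\Theta^*$. They then coincide identically. Since $\Pi(P)\subseteq\Pi(G)$ for every $P\in\Theta(G)$, CCCE is identified at every such $P$.

If the graphical criterion fails, part (b) shows that identification fails at every generic point of $\Theta^*$. These points form a nonempty open set. ∎
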